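# The Price of Certified Monotonicity: One Hidden Layer Is Beyond Every Constrained Architecture and Every Efficient Certifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critical applications often require a model whose monotonicity is guaranteed. The guarantee comes either from a constrained architecture or from certifying an unconstrained network after training. This paper shows that both approaches can lose all predictive accuracy, even when a sigmoid network of polynomial size, with one hidden layer and positive partial derivatives, classifies the data perfectly. First, unless the polynomial hierarchy collapses, for every sound polynomial-time certifier there are such data on which no model with a polynomial-size description and certificate is noticeably better than random guessing. The architecture and the training method are arbitrary. Second, with no complexity assumption, networks with nonnegative weights, min–max networks and lattice networks can need $2^{N^{\Omega(1)}}$ units in dimension $N$ to beat random guessing noticeably. This holds for any depth, any weight magnitudes and any monotonic activations. Both results rest on one construction, which turns an unsatisfiable constraint system into a monotonic network with one hidden layer.

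## I. Introduction

Artificial neural networks (ANNs) are used for decisions in which the direction of an effect is prescribed in advance. A better credit history, for instance, should never lower a credit score. Such a model must be monotonic, and a third party must be able to check that it is.

Two approaches provide this guarantee. The first builds it into the architecture, through min–max layers [2], nonnegative weights [3], [5], lattices [4] or weight normalization [6]. The second trains an unconstrained ANN and certifies it afterwards, as in [7] and in the LipVor algorithm of Polo-Molina, Alfaya and Portela [1]. If certification fails, the ANN is retrained and checked again.

The iteration bound for LipVor is exponential in the dimension, and deciding the monotonicity of a given ANN is computationally hard [9]. However, a practitioner does not need to certify a given ANN. Any accurate model with a certificate will do. The basic question behind both approaches is therefore the following.

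> If a small monotonic ANN fits the data, does some small model fit them whose monotonicity can be checked efficiently?

This paper answers the question negatively, already for the one-hidden-layer sigmoid and tanh networks used in [1]. Theorem III.1 covers all sound efficient certifiers and assumes that the polynomial hierarchy does not collapse. Theorem IV.1 covers all networks composed of monotonic units and is unconditional. In both cases, the accuracy falls from $1$ to $1/2+o(1)$.

The closest earlier result is due to Mikulincer and Reichman [11]. They prove an exponential gap, in the uniform norm, between threshold networks with and without negative weights. Their target is built from the Tardos function [12], and the unconstrained network simulates a general polynomial-size circuit. Cavalar et al. [13] obtain exponential monotone circuit lower bounds for a function in logarithmic space. Whether a constant-depth circuit of any kind can exhibit such a gap is asked in [14]. The target constructed here has one hidden layer, and the lower bound holds on average against arbitrary monotonic activations. On the certification side, Wang et al. [10] show that approximations certifiable by interval arithmetic are hard to construct. Theorem III.1 concerns every certifier, and it shows that small certified models do not exist.

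Several ingredients come from earlier work. The encoding of constraints as a monotone separation problem follows [15], [16]. The use of a distinguisher between shifted distributions as evidence that no solution exists is inspired by the lattice protocols of [17], [18]. Lemma A.1 is a local-to-global principle for short lists in the spirit of [19]. The unconditional bound combines the row and column removal of [20], the approximate nonnegativity of rectangles from [21], and the moment method for two-source extractors [22]. The versions needed here are proved in full. The only outside results used, apart from elementary tail bounds, are the PCP theorem [23], the collapse theorem of [24], and the lower bound for parity equations of [26], [27].

The rest of the paper is organized as follows. Section II constructs the data and the network. Section III treats general certifiers, Section IV treats constrained architectures, and Section V concludes. The proofs are in the appendices.

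## II. Monotonic Networks from Unsatisfiable Constraints

### A. Networks and Accuracy

A function is *monotonic* if it is nondecreasing in every input. Let $\sigma(s)=1/(1+e^{-s})$. Since $2\sigma(s)=1+\tanh(s/2)$, all results also hold for tanh.

**Definition II.1.** A *shallow monotonic ANN of complexity $s$* is a function
$$g(z)=c_0+\sum_{k=1}^{s}c_k\,\sigma(w_k\cdot z+b_k),$$
with all weights and biases in $[-s,s]$, such that $\partial g/\partial z_i\ge 1/(7N)$ on $[0,1]^N$ for every $i$.

The weights may have either sign. In the terminology of [1], such an ANN is $\varepsilon$-monotonic with $\varepsilon=1/(7N)$.

A *data distribution* is a pair $(U,V)$ of random vectors in $\{0,1\}^N$. A sample is $U$ with label $1$ or $V$ with label $0$, each with probability $1/2$. For a real function $h$, put $\bar h=\min(1,\max(0,h))$ and
$$\operatorname{acc}(h)=\tfrac12\,\mathbb E\,\bar h(U)+\tfrac12\,\mathbb E\,[1-\bar h(V)].$$
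For Boolean $h$ this is the usual accuracy. We say that $g$ *fits* the data if $g(U)\ge1$ and $g(V)\le0$ always. In that case the mean absolute difference between $g$ and any $h$ on the data is at least $1-\operatorname{acc}(h)$. Hence the accuracy bounds below are also approximation lower bounds.

### B. The Data Distribution

A *split system* consists of a finite alphabet $\Sigma$, triples $C_1,\dots,C_m\subseteq[n]$ with $m\ge2$, and relations $\Phi_j\subseteq\Sigma^3\times\Sigma^3$. For $a\in\Sigma^n$, let $a[j]$ be its restriction to $C_j$. A pair $(a,b)$ satisfies constraint $j$ if $(a[j],b[j])\in\Phi_j$. The system has *gap* $\kappa$ if every pair violates at least $\kappa m$ constraints.

Fix integers $t\ge2$ and $D\ge4$. For a tuple $T=(j_1,\dots,j_D)\in[m]^D$, write $a[T]=(a[j_1],\dots,a[j_D])$. Let $\Omega$ be a finite set and $\Pi=\Sigma^{3D}\times\Omega$. The first component of an element of $\Pi$ is its *tag*.

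A *link graph* is a bipartite graph $\sim$ between two copies of $\Pi$ that contains no complete bipartite subgraph $K_{t,t}$ and in which every right vertex has at least $t$ neighbors.

The inputs of the ANN are indexed by the pairs $(j,\alpha)\in[m]\times\Sigma^3$ and $(T,p)\in[m]^D\times\Pi$. Thus $N=m|\Sigma|^3+m^D|\Pi|$. We identify a Boolean vector with the set of its nonzero coordinates.

Let $X=\Sigma^n\times\Omega^{[m]^D}$. For $x=(a,r)$ and $y=(b,r')$ in $X$, put $x_T=(a[T],r_T)$ and $y_T=(b[T],r'_T)$, and define
$$
\begin{aligned}
u(x)&=\{(j,a[j]) : j\in[m]\}\cup\{(T,x_T):T\in[m]^D\},\\
v(y)&=\{(j,\alpha):(\alpha,b[j])\in\Phi_j\}\cup\{(T,p):p\sim y_T\}.
\end{aligned}
$$
The data are $U=u(x)$ and $V=v(y)$, with $x$ and $y$ uniform on $X$.

### C. The Network

The coordinates $(j,\alpha)$ ensure that $u(x)\le v(y)$ never holds when the system is unsatisfiable. Some monotonic function therefore fits the data. The blocks $\{T\}\times\Pi$ are added so that a very simple one does.

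Consider an input $z$. If a block of $z$ has fewer than $t$ ones, it leaves few candidates for $a[T]$ among the $u(x)\le z$. If it has at least $t$ ones, it leaves few candidates for $b[T]$ among the $v(y)\ge z$. When both kinds of blocks are frequent, local tests nearly determine a pair $(a,b)$, and unsatisfiability forces one of the tests to fail. The failed test compensates for a decreasing term in the network, and this term lets the positive samples score above the negative ones.

**Theorem II.1.** *For all $t\ge2$ and $\kappa\in(0,1]$ there is $D=D(t,\kappa)$ with the following property. For every split system with gap $\kappa$ and every link graph, the data $(U,V)$ are fitted by a shallow monotonic ANN of complexity $N^{O(1)}$. The exponent depends only on $t$ and $\kappa$.*

The proof is given in Appendix A.

## III. Limits of Certification

To cover all methods at once, we require only that models can be evaluated and that certificates are sound.

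**Definition III.1.** In a *certification scheme*, a model is a binary string $\mathsf M$ that specifies a dimension $N$ and a function $h_{\mathsf M}:[0,1]^N\to\mathbb R$. The scheme has two algorithms.

1. The first computes $\bar h_{\mathsf M}(z)$ for Boolean $z$, up to error $1/k$, in time polynomial in $|\mathsf M|+N+k$.
2. The second is a randomized polynomial-time verifier of pairs $(\mathsf M,\pi)$. If $h_{\mathsf M}$ is not monotonic, it accepts with probability at most $1/3$ for every string $\pi$.

A model is *certified at cost $s$* if some $\pi$ with $|\mathsf M|+|\pi|\le s$ is accepted with probability at least $2/3$.

A constrained architecture with finitely encoded weights is a scheme whose verifier checks the constraints. A successful run of any sound procedure, such as LipVor or a mixed integer solver with rigorous rounding, supplies its transcript as $\pi$. The time spent on training, retraining and searching for $\pi$ is unrestricted.

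For a suitable link graph, one solution of the split system matches every positive sample with a negative sample above it. No monotonic model can then beat accuracy $1/2$. An accurate certified model is therefore a proof of unsatisfiability that can be checked by sampling. Recall that MA is the class of languages with polynomial-length proofs that can be checked in randomized polynomial time. If $\mathrm{coNP}\subseteq\mathrm{MA}$, the polynomial hierarchy collapses [24].

**Theorem III.1.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{MA}$. There is an absolute constant $k$ such that, for every certification scheme and every positive polynomial $p$, the following holds for infinitely many $N$. Some data distribution on $\{0,1\}^N$ is fitted by a shallow monotonic ANN of complexity $N^k$, while every model certified at cost $p(N)$ satisfies*
$$\operatorname{acc}(h_{\mathsf M})<\frac12+\frac1{p(N)}.$$

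The proof is given in Appendix B.

## IV. Limits of Constrained Architectures

For networks composed of monotonic units, the complexity assumption can be removed and the bound becomes exponential.

**Definition IV.1.** A *constrained network of arity $d$* is a directed acyclic graph whose sources are inputs or constants. Every other node is a unit that applies one of the following operations to its predecessors:

- a nonnegative linear combination, followed by any nondecreasing function;
- a minimum or a maximum;
- any monotonic function of at most $d$ arguments.

The first two operations have unlimited fan-in. The depth is unrestricted, the weights are arbitrary nonnegative reals, and each unit may have its own, possibly discontinuous, activation. The definition includes the fully monotonic networks of [2], [3], [5], [11], the lattice networks of [4] with lattices of dimension at most $d$, and monotone real circuits [25]. The normalized networks of [6] use negative weights and fall under Theorem III.1.

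The lower bound uses a system that is far from satisfiable but looks satisfiable on every small set of variables. The matching from Section III no longer exists. It is replaced by a signed measure on pairs of samples, whose negative part small constrained networks cannot detect.

**Theorem IV.1.** *There are constants $c,k>0$ such that the following holds for infinitely many $N$. Some data distribution on $\{0,1\}^N$ is fitted by a shallow monotonic ANN of complexity $N^k$, while every constrained network $h$ of arity at most $N^c$ with at most $2^{N^c}$ units satisfies*
$$\operatorname{acc}(h)\le\frac12+N^{-c}.$$

The proof is given in Appendix C.

## V. Conclusions

In the worst case, guaranteeing monotonicity is much more expensive than having it. One unconstrained hidden layer can be exponentially more efficient than any network of monotonic units. Unless the polynomial hierarchy collapses, no new architecture, certifier or retraining loop reduces the cost to a polynomial.

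The hard distributions are artificial, and the polynomial exponents are large. The theorems also need many monotonic features. Suppose that $g$ is $L$-Lipschitz in the maximum norm and that only $k$ features are constrained. Take the maximum of $g$ over the points of a grid of mesh $\delta/L$ that lie below the input in those features. This discretized version of the envelope in [8] is partially monotonic for every $g$, and it is within $\delta$ of $g$ when $g$ is partially monotonic. It uses at most $(1+L/\delta)^k$ copies of $g$. Efficient general guarantees are thus available for few monotonic features, whereas many features require further assumptions on the data or the target.

## Appendix A. Proof of Theorem II.1

Put $K=(t+1)^{t+1}$. We begin with a local-to-global lemma. Let $\mathcal F$ be a family of subsets of $\Sigma^n$, called *conditions*. Call $T\in[m]^D$ *short* if $a[T]$ takes fewer than $t$ values on some condition.

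**Lemma A.1.** *Let $D$ be large in terms of $t$ and $\kappa$. Suppose that any $K$ or fewer conditions have a common point, and that at least a tenth of the tuples are short. Then there are $a^*\in\Sigma^n$ and $J\subseteq[m]$, with $|J|\ge(1-\kappa/3)m$, such that for each $j\in J$ every condition contains a point $a$ with $a[j]=a^*[j]$.*

*Proof.* Call $j$ *narrow* if it occurs in a short tuple. The fraction $\rho$ of narrow indices satisfies $\rho^D\ge1/10$, so $\rho\ge1-\kappa/6$ for large $D$.

Call $S\subseteq\Sigma^n$ *$k$-robust* if it meets the intersection of any $k$ or fewer conditions. Write $S_{j,\alpha}=\{a\in S:a[j]=\alpha\}$. For $k\ge1$ we have the following fact.

$(*)$ If $S$ is $(t+1)k$-robust and $j$ is narrow, then some $S_{j,\alpha}$ is $k$-robust.

Indeed, suppose not, and take a condition allowing fewer than $t$ values of $a[j]$. For each such value $\alpha$, add at most $k$ conditions whose intersection misses $S_{j,\alpha}$. This gives at most $(t+1)k$ conditions whose intersection misses $S$, a contradiction.

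Call a narrow $j$ *ambiguous* for $S$ if $S_{j,\alpha}$ is 1-robust for two values of $\alpha$. We claim that some $(t+1)^2$-robust set has fewer than $\kappa m/6$ ambiguous indices.

Suppose not. Read a uniformly random tuple $T$ from left to right, starting with the $K$-robust set $S=\Sigma^n$. Whenever the entry $j$ is ambiguous for $S$, choose $\alpha$ by $(*)$, set aside a 1-robust $S_{j,\alpha'}$ with $\alpha'\ne\alpha$, and replace $S$ by $S_{j,\alpha}$. Stop after $t$ replacements. Until then, $S$ is $(t+1)^2$-robust, so each entry causes a replacement with conditional probability at least $\kappa/6$. For large $D$, all $t$ replacements occur with probability greater than $9/10$. In that event, each of the $t$ sets put aside meets every condition, and points of different sets have different values of $a[T]$. Hence $T$ is not short. This contradicts the hypothesis and proves the claim.

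Fix such a set $S$, and let $J$ consist of the narrow indices that are not ambiguous for it. For $j\in J$ there is exactly one $\alpha_j$ for which $S_{j,\alpha_j}$ is 1-robust. For $j,j'\in J$, two applications of $(*)$ give a 1-robust set $S_{j,\alpha}\cap S_{j',\alpha'}$, and uniqueness forces $\alpha=\alpha_j$ and $\alpha'=\alpha_{j'}$. This set is nonempty, so $\alpha_j$ and $\alpha_{j'}$ agree on $C_j\cap C_{j'}$. Any common extension $a^*$ of the $\alpha_j$ has the required property. ∎

We now define the local tests. For Boolean $z$, let $z_T=\{p:(T,p)\in z\}$. Call $T$ *heavy* if $|z_T|\ge t$ and *light* otherwise, and let $H(z)$ be the fraction of heavy tuples.

A *basic set* is a singleton $\{(j,\alpha)\}$ or a set $\{T\}\times(\Pi\setminus E)$ with $|E|<t$. Let $\mathcal A$ be the family of unions of at most $K$ basic sets that meet every $u(x)$. Let $\mathcal B$ be the family of sets of at most $tK$ coordinates that are contained in no $v(y)$. Both families have size $N^{O(1)}$. Put
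$$P(z)=\#\{A\in\mathcal A:A\cap z=\emptyset\},\qquad Q(z)=\#\{B\in\mathcal B:B\subseteq z\}.$$
The functions $-P$, $Q$ and $H$ are monotonic. On every $u(x)$ we have $P=H=0$. On every $v(y)$ we have $Q=0$ and $H=1$.

**Lemma A.2.** *If $1/10\le H(z)\le9/10$, then $P(z)+Q(z)\ge1$.*

*Proof.* Suppose $P(z)=Q(z)=0$. Consider first the conditions

- $\{a:a[j]\ne\alpha\}$, for each $(j,\alpha)\notin z$;
- $\{a:a[T]\text{ is the tag of an element of }z_T\}$, for each light $T$.

Associate with them the basic sets $\{(j,\alpha)\}$ and $\{T\}\times(\Pi\setminus z_T)$, respectively. Each such set is disjoint from $z$, and it meets $u(a,r)$ whenever $a$ violates the condition. Since $P(z)=0$, any $K$ or fewer conditions have a common point. Light tuples are short, so Lemma A.1 gives $a^*$ and $J$.

For each heavy $T$, choose $E_T\subseteq z_T$ of size $t$. Consider now the conditions

- $\{b:(\alpha,b[j])\in\Phi_j\}$, for each $(j,\alpha)\in z$;
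- $\{b:b[T]\text{ is the tag of a common neighbor of }E_T\}$, for each heavy $T$.

Associate with them the subsets $\{(j,\alpha)\}$ and $\{T\}\times E_T$ of $z$. Such a set is not contained in $v(b,r')$ when $b$ violates the condition. Since $Q(z)=0$, any $K$ or fewer conditions have a common point. Heavy tuples are short because the link graph has no $K_{t,t}$. Lemma A.1 gives $b^*$ and $J'$.

Let $j\in J\cap J'$. The set $\{a:a[j]\ne a^*[j]\}$ cannot be a condition of the first family, so $(j,a^*[j])\in z$. The corresponding condition of the second family then gives $(a^*[j],b^*[j])\in\Phi_j$. Thus $(a^*,b^*)$ violates at most $2\kappa m/3$ constraints, which contradicts the gap. ∎

*Proof of Theorem II.1.* Let $\psi(s)=\int_0^s(\theta-\frac16)(\frac56-\theta)\,d\theta$. Then $\psi(1)=1/36$, $\psi'\le1$, and $\psi'\le0$ outside $(1/6,5/6)$. On $\{0,1\}^N$ define
$$G=QH-P(1-H)-\psi(H).$$
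We have $G(U)=0$ and $G(V)=-1/36$.

*Monotonicity on Boolean inputs.* Let $z'$ be $z$ with one more coordinate, and write $H=H(z)$ and $H'=H(z')$. Then $0\le H'-H\le m^{-D}\le1/15$. Since $Q$ and $-P$ are monotonic,
$$G(z')-G(z)\ge\big(P(z)+Q(z)\big)(H'-H)-\big(\psi(H')-\psi(H)\big).$$
The right side is nonnegative if $\psi(H')\le\psi(H)$. Otherwise $[H,H']$ meets $(1/6,5/6)$, so $1/10\le H\le9/10$. The right side is then nonnegative by Lemma A.2 and $\psi'\le1$.

*Expansion.* Consider the functions on $\{0,1\}^N$ of the form
$$\sum_k c_k\prod_{i\in S_k}(1-z_i),\tag{1}$$
where the number of terms and $\sum_k|c_k|$ are $N^{O(1)}$. This class contains each $z_i$. It is closed under sums of $N^{O(1)}$ terms and products of $O(1)$ factors. It therefore contains $P$, $Q$ and the indicator of each event $z_T=E$ with $|E|<t$. Hence it contains $H$ and $G$. Write $72G+1$ in the form (1), and put $B=1+\sum_k|c_k|$.

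*Extension to real inputs.* With $\lambda=\ln(20B)$, define on $[0,1]^N$
$$\widetilde G(z)=\sum_k c_k\exp\Big(-\lambda\sum_{i\in S_k}z_i\Big).$$
This equals $\mathbb E[72G(Z)+1]$, where the bits $Z_i$ are independent and $\Pr[Z_i=0]=e^{-\lambda z_i}$. Therefore $\widetilde G$ is monotonic. On Boolean inputs it is within $Be^{-\lambda}=1/20$ of $72G+1$.

Let $\omega=84\lambda BN$, and replace each exponential $e^{-\lambda s}$ by the neuron $\omega\,\sigma(-\lambda s-\ln\omega)$. The difference between the two is $e^{-2\lambda s}/(\omega+e^{-\lambda s})$. For $s\ge0$ it is at most $1/\omega$, and its derivative is at most $2\lambda/\omega$ in absolute value. In total, the value changes by at most $1/20$ and each partial derivative by at most $1/(42N)$.

Finally, add the neuron $\sigma(N^{-1}\sum_i z_i)$. Its values lie in $[0.5,0.74]$ and its partial derivatives exceed $1/(6N)$. The resulting ANN $g$ has complexity $N^{O(1)}$ and partial derivatives at least $1/(7N)$. It satisfies $g(U)\ge1.4$ and $g(V)\le-0.16$. ∎

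## Appendix B. Proof of Theorem III.1

The PCP theorem [23] provides a constant $\kappa>0$ and a polynomial-time map from Boolean formulas $\varphi$ to 3-CNF formulas $\varphi'$ with two properties. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise, every assignment violates at least a fraction $\kappa$ of the clauses of $\varphi'$. We may assume that each clause has three distinct variables and, by repeating all clauses, that their number is $m\ge\max(2,|\varphi|)$.

Take $\Sigma=\mathbb F_2$. Let $C_j$ be the set of variables of clause $j$, and let $(\alpha,\beta)\in\Phi_j$ when $\alpha+\beta$ satisfies that clause. Put $t=2$ and $D=D(2,\kappa)$. Identify $\Sigma^{3D}$ with the field $\Omega=\mathbb F_{2^{3D}}$, and define
$$(\ell,r)\sim(\ell',r')\iff r+r'=\ell\ell'.$$
Two distinct left vertices have at most one common neighbor, and every vertex has degree $2^{3D}$. This is therefore a link graph. The dimension satisfies $|\varphi|\le N\le|\varphi|^{O(1)}$, and $(U,V)$ can be sampled in polynomial time from $\varphi$.

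If $\varphi$ is unsatisfiable, the system has gap $\kappa$. By Theorem II.1, the data are fitted by a shallow monotonic ANN of complexity $N^k$, where $k$ is absolute.

If $\varphi$ is satisfiable, let $w$ satisfy $\varphi'$. Map $x=(a,r)$ to $y=(b,r')$ by
$$b=a+w,\qquad r'_T=r_T+a[T]\,b[T].$$
This is a bijection of $X$. The pair $(a,b)$ satisfies every constraint, and $x_T\sim y_T$ for every $T$. Hence $u(x)\le v(y)$ for all $x$. Consequently, every monotonic $h$ has $\mathbb E\,\bar h(U)\le\mathbb E\,\bar h(V)$, that is, $\operatorname{acc}(h)\le1/2$.

Suppose that the conclusion of the theorem fails for some scheme and some $p$. Then every sufficiently long unsatisfiable $\varphi$ has a model certified at cost $p(N)$ with accuracy at least $1/2+1/p(N)$. Use $(\mathsf M,\pi)$ as a proof that $\varphi$ is unsatisfiable. The checker confirms that the model has dimension $N$ and takes the majority of enough runs of the verifier to reduce its error to $1/10$. It then estimates the accuracy within $1/(3p(N))$, with failure probability at most $1/10$, from polynomially many samples. It accepts if the certificate passes and the estimate exceeds $1/2+1/(2p(N))$.

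The intended proof is accepted with probability at least $4/5$. If $\varphi$ is satisfiable, every model is either not monotonic or has accuracy at most $1/2$, so every proof is accepted with probability at most $1/10$. Short formulas are decided directly. Thus unsatisfiability is in MA, and $\mathrm{coNP}\subseteq\mathrm{MA}$. ∎

## Appendix C. Proof of Theorem IV.1

Throughout this appendix, $n$ is sufficiently large.

### A. The Instance

Write $\zeta^J=\prod_{i\in J}\zeta_i$. We use the following form of the sum-of-squares lower bound for random parity equations.

**Theorem C.1** (Grigoriev [26], Schoenebeck [27]). *For every large $n$ there are $W=\Omega(n)$ and $m=\Theta(n)$ equations $\zeta^{C_j}=\gamma_j$ in $\zeta\in\{\pm1\}^n$, with $|C_j|=3$ and $\gamma_j=\pm1$, such that:*

1. *Every $\zeta$ violates at least $m/3$ equations.*
2. *There are $c_J\in\{0,\pm1\}$, for $J\subseteq[n]$ with $|J|\le W$, such that $c_\emptyset=1$, $c_{C_j}=\gamma_j$, and $p_F(\zeta):=\sum_{J\subseteq F}c_J\zeta^J\ge0$ for all $\zeta$ and all $|F|\le W$.*

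For disjoint $F,J$ with $|F|+|J|\le W$, averaging $p_{F\cup J}$ and $\zeta^Jp_{F\cup J}$ over the coordinates in $J$ gives
$$\Big|\sum_{J'\subseteq F}c_{J\cup J'}\zeta^{J'}\Big|\le p_F(\zeta).\tag{2}$$
Also, the nonnegative function $(1-\gamma_j\zeta^{C_j})p_{C_j}$ has mean zero. Hence $p_{C_j}$ vanishes wherever equation $j$ is violated.

Put $t=3000$ and $D=D(t,1/3)$. The *slots* are the elements of $[n]\sqcup[m]^D$, and $M=n+m^D$ is their number. Take $|\Sigma|=q:=M^{1000}$ and $|\Omega|=q^{2997D}$, so that $|\Pi|=q^{3000D}$.

A point $x=(a,r)\in X$ has value $x_i=a_i$ in a slot $i\in[n]$ and value $x_T$ in a slot $T$. Let $q_i\in\{q,|\Pi|\}$ be the alphabet size of slot $i$, and let $q_J=\prod_{i\in J}q_i$. With $\mu$ the uniform probability measure on $X$, we have
$$\mu(x_J=\alpha)\le q_J^{-0.999},\qquad\sum_{J\ne\emptyset}q_J^{-0.002}\le\frac2M.\tag{3}$$
The first bound holds because the $a_i$ and $r_T$ are independent and $|\Omega|=|\Pi|^{0.999}$. The second sum is at most $(1+M^{-2})^M-1$.

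Choose $\chi:\Sigma^2\to\{\pm1\}$ uniformly at random. Choose the link graph with independent edges of probability $|\Pi|^{-0.001}$. Define the matrices
$$k_i=\chi\quad(i\in[n]),\qquad k_T(p,p')=|\Pi|^{0.001}\,\mathbf 1[p\sim p']-1.$$
Each has independent, two-valued entries of mean zero, and $1+|k_i|\le q_i^{0.001}$.

If four columns $\beta_1,\dots,\beta_4$ do not split into two equal pairs, one of them occurs exactly once. The products $\prod_l k_i(\alpha,\beta_l)$ then have mean zero and are independent over the rows $\alpha$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all such quadruples satisfy
$$\Big|\frac1{q_i}\sum_\alpha\prod_{l=1}^4k_i(\alpha,\beta_l)\Big|\le q_i^{0.004-0.49}.\tag{4}$$
The expected number of copies of $K_{t,t}$ is at most $|\Pi|^{2t-0.001t^2}=o(1)$. By the Chernoff bound, all degrees are at least $t$ with probability $1-o(1)$. Fix a choice with all these properties.

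Let $(\alpha,\beta)\in\Phi_j$ when $\prod_{l=1}^3\chi(\alpha_l,\beta_l)=\gamma_j$. This split system has gap $1/3$, so Theorem II.1 supplies the shallow monotonic ANN. Moreover, $n\le N\le n^{O(1)}$. It remains to prove the lower bound.

For a set $J$ of slots, put $k_J(x,y)=\prod_{i\in J}k_i(x_i,y_i)$. Let $c_J=c_{J\cap[n]}$, with value $0$ if $|J\cap[n]|>W$. Define a kernel and a signed measure on $X\times X$ by
$$\Psi=\sum_Jc_Jk_J=\prod_T(1+k_T)\sum_{J\subseteq[n]}c_Jk_J,\qquad\nu(x,y)=\mu(x)\mu(y)\Psi(x,y).$$

### B. Rectangles

Call a nonnegative measure $f$ on $X$ *$\theta$-spread off $F$* if $f(x_J=\alpha)\le q_J^{-\theta}$ for all $\alpha$ and all $J$ disjoint from $F$. The case $J=\emptyset$ says that its total mass $\|f\|$ is at most $1$. Write $\langle f,k,f'\rangle=\sum_{x,y}f(x)k(x,y)f'(y)$.

**Lemma C.2.** *If $f$ is $0.6$-spread and $f'$ is $0.3$-spread off $F$, then $|\langle f,k_J,f'\rangle|\le q_J^{-0.02}$ for every $J$ disjoint from $F$.*

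*Proof.* Apply Hölder's inequality in $x$, and bound the marginal of $f$ on $J$ by $q_J^{0.4}$ times the uniform distribution on the product of the alphabets. Expanding the fourth power and using (4) gives
$$|\langle f,k_J,f'\rangle|^4\le q_J^{0.404}\sum_{y^1,\dots,y^4}\ \prod_{l=1}^4f'(y^l)\prod_{i\in J}\big(q_i^{-0.49}+\pi_i\big).$$
Here $\pi_i$ counts those of the three pairings of $\{1,2,3,4\}$ under which $y_i^1,\dots,y_i^4$ are equal in pairs.

Fix $J'\subseteq J$ and one pairing for each $i\in J'$. When $y^1,\dots,y^4$ are exposed in order, the value in each slot of $J'$ is prescribed in exactly two of the four steps. The quadruples obeying these pairings therefore have mass at most $q_{J'}^{-0.6}$. Hence the right side is at most
$$q_J^{0.404}\prod_{i\in J}\big(q_i^{-0.49}+3q_i^{-0.6}\big)\le q_J^{-0.08}.\qquad∎$$

A *rectangle* is a set $R=A\times B\subseteq X\times X$. Its rows are the elements of $A$, its columns are the elements of $B$, and $\mu(R)=\mu(A)\mu(B)$. We have
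$$|\langle\mu\mathbf 1_A,k_J,\mu\mathbf 1_B\rangle|\le\min\big(q_J^{-0.02},\,q_J^{0.001}\mu(R)\big)\le q_J^{-0.007}\mu(R)^{0.6}.$$
Summing over $J$ with (3) gives
$$|\nu(R)-\mu(R)|\le2/M,\qquad|\nu(R)|\le2\mu(R)^{0.6}.\tag{5}$$

Let $I,I'$ be disjoint sets of slots, and let $F=I\cup I'$. Call $R$ *$(I,I')$-pinned* if $x_I$, $y_{I'}$ and all the values $k_i(x_i,y_i)$ with $i\in F$ are constant on $R$. If $x_J$ is also constant on $R$, where $J\cap F=\emptyset$, then $R$ splits by columns into at most $2^{|J|}$ rectangles that are $(I\cup J,I')$-pinned. The symmetric statement holds for $y_J$.

On a pinned rectangle,
$$\Psi=\sum_{J\cap F=\emptyset}c'_Jk_J,\qquad c'_J=\sum_{J'\subseteq F}c_{J\cup J'}k_{J'},$$
where the $c'_J$ are constants with $|c'_J|\le q_F^{0.001}$.

Suppose that $|F|\le W/2$. Then $c'_\emptyset$ is the product of $\prod_{T\in F}(1+k_T)$ and a value of $p_{F\cap[n]}$, which is a nonnegative integer. Thus $c'_\emptyset=0$ or $c'_\emptyset\ge1$. By (2), $|c'_J|\le c'_\emptyset$ whenever $|J|\le W/2$. Put
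$$\tau=4q^{-0.004W}=2^{-\Omega(n\log n)}.$$
By (3), $\sum_{|J|>W/2}q_J^{-0.02}\le\tau/2$. Hence, if $|F|\le W/2$ and $f,f'$ are as in Lemma C.2 and supported on the rows and columns of $R$, then
$$\big|\langle f,\Psi,f'\rangle-c'_\emptyset\|f\|\|f'\|\big|\le\frac{2c'_\emptyset}M+\frac\tau2\,q_F^{0.001}.\tag{6}$$

For every pinned $R=A\times B$, the measures $q_I^{0.999}\mu\mathbf 1_A$ and $q_{I'}^{0.999}\mu\mathbf 1_B$ are $0.999$-spread off $F$. Lemma C.2 and (6) therefore give
$$|\nu(R)|\le2q_F^{-0.998},\qquad\text{and}\qquad|\nu(R)|\le\tau\ \text{ if }|F|\le W/2\text{ and }c'_\emptyset=0.\tag{7}$$

**Lemma C.3.** *Every $(I,I')$-pinned rectangle satisfies $\nu(R)\ge-\tau q_F^{-0.99}$.*

*Proof.* Let $e$ be the maximum of $-\nu(R)q_F^{0.99}$ over all pinned rectangles and their pairs $(I,I')$, and fix a maximizer. We may assume $e>0$. If $|F|>W/2$, then (7) gives $e\le2q_F^{-0.008}\le\tau$.

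Otherwise, cut pieces from $R$ as follows. If the current rectangle $A\times B$ is nonempty and $\mu(\cdot\mid A)$ is not $0.6$-spread off $F$, choose $J,\alpha$ witnessing this and remove the rows with $x_J=\alpha$. Treat columns in the same way with exponent $0.3$. Continue until no cut is possible.

Each cut has $J\ne\emptyset$. Its piece splits into at most $2^{|J|}$ pinned rectangles, so the $\nu$-measure of the piece is at least
$$-2^{|J|}e\,q_F^{-0.99}q_J^{-0.99}\ge-e\,q_F^{-0.99}q^{-0.3}q_J^{-0.6}.$$
Each cut also multiplies $\mu(A\times B)$ by at most $\exp(-q_J^{-0.6})$, and a nonempty rectangle has measure at least $|X|^{-2}$. The sum of $q_J^{-0.6}$ over all cuts is therefore at most $1+2\ln|X|\le q^{0.3}/2$.

The remaining rectangle has $\mu$-measure at most $q_F^{-0.999}$. If it is nonempty, (6) applies to its two conditional measures, so its $\nu$-measure is at least $-q_F^{-0.99}\tau/2$. Adding all the parts gives $e\le e/2+\tau/2$. ∎

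In particular, $\nu(R)\ge-\tau$ for every rectangle. More generally, splitting by columns shows that
$$\nu(R)\ge-\tau q_I^{-0.98}\quad\text{whenever }x_I\text{ is constant on }R,\tag{8}$$
and the same holds for $y_I$.

### C. Removing Rows and Columns

Set
$$d=\lceil\sqrt n\,\rceil,\qquad L=2^d,\qquad\epsilon=L^{-1/200},\qquad\eta=\epsilon^{30}.$$
Note that $\tau$ is smaller than any fixed power of $L^{-d}$.

A *staircase* is the intersection of a rectangle with a set $\{(x,y):\rho(x)>\rho'(y)\}$, where $\rho,\rho':X\to[L]$. Its intersection with any rectangle is again a staircase. A staircase is a disjoint union of at most $L$ rectangles, so its $\nu$-measure is at least $-L\tau$.

The next lemma prevents the error from growing with the depth of the network. It relies on the two exponents in Lemma C.2 having sum less than $1$.

**Lemma C.4.** *If $S$ is a staircase with $\nu(S)\le4d\eta$, then there is a rectangle $R^*$, both of whose sides have $\mu$-measure at least $1-\epsilon$, such that $\nu(S\cap R^*)\le\eta$.*

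*Proof.* Put $\Lambda=5d\eta/\epsilon$. Let $A_1$ be the set of rows $x$ with $\nu(S\cap(\{x\}\times X))>\Lambda\mu(x)$. Then $\Lambda\mu(A_1)\le\nu(S)+L\tau\le5d\eta$, so $\mu(A_1)\le\epsilon$. Define a set of columns $B_1$ in the same way, and let $R^*=A_1^c\times B_1^c$.

Suppose that $\nu(S\cap R^*)>\eta$. Choose $(I,I')$ and an $(I,I')$-pinned rectangle $R=A\times B\subseteq R^*$ to maximize
$$\nu(S\cap R)\,q_I^{0.61}q_{I'}^{0.31}.$$
The maximum exceeds $\eta$. Put $w=\nu(S\cap R)$.

*Step 1: a lower bound on $w$.* Since $A\cap A_1=\emptyset$, we have $\nu(S\cap(A\times X))\le\Lambda q_I^{-0.999}$. Applying (8) to the rectangles of $S\cap(A\times B^c)$ gives $w\le2\Lambda q_I^{-0.98}$. Symmetrically, $w\le2\Lambda q_{I'}^{-0.98}$. A weighted geometric mean of these bounds is
$$w\le2\Lambda q_I^{-0.64}q_{I'}^{-0.34}.$$
Hence $\eta<2\Lambda q_F^{-0.03}$, so $q_F\le\epsilon^{-34}$. It follows that
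$$|F|\le W/2,\qquad w\ge\eta\,q_F^{-0.61}\ge\epsilon^{51}.\tag{9}$$
Moreover, $c'_\emptyset\ge1$ on $R$, since otherwise (7) would give $w\le L\tau$.

*Step 2: the marginals.* Let $\phi$ and $\phi'$ be the row and column marginals of the restriction of $\nu$ to $S\cap R$. They are nonnegative, because deleting a negative row or column would increase the maximum.

For $J$ disjoint from $F$, split $R\cap\{x_J=\alpha\}$ into pinned rectangles. Maximality gives
$$\phi(x_J=\alpha)\le2^{|J|}w\,q_J^{-0.61}\le w\,q_J^{-0.6}.$$
Thus $\phi/w$ is $0.6$-spread off $F$. Similarly, $\phi'/w$ is $0.3$-spread off $F$.

Let $A_2=\{x:\phi(x)>2\Lambda\mu(x)\}$. Since $A_2\subseteq A_1^c$,
$$\phi(A_2)\le\Lambda\mu(A_2)+L\tau\le\phi(A_2)/2+L\tau.$$
Hence $\phi(A_2)\le2L\tau$. The analogous set of columns $B_2$ satisfies $\phi'(B_2)\le2L\tau$.

*Step 3: an upper bound on $w$.* Let $\theta$ be the least integer with $\phi'(\rho'\le\theta)\ge w/2$. Then also $\phi'(\rho'\ge\theta)\ge w/2$. The part of $S\cap R$ with $\rho>\theta$ is the disjoint union of its part with $\rho'\ge\theta$ and a rectangle. Therefore $\phi(\rho>\theta)\ge w/2-\tau$.

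Let $f$ be the restriction of $\phi/w$ to $\{\rho>\theta\}\setminus A_2$, and let $f'$ be the restriction of $\phi'/w$ to $\{\rho'\le\theta\}\setminus B_2$. Both have mass at least $1/3$, and the product of their supports lies in $S\cap R$. By (6) and Step 1,
$$\langle f,\Psi,f'\rangle\ge1/10.$$

On the other hand, $f\le(2\Lambda/w)\mu$. Thus $f=(2\Lambda/w)\,\mathbb E[\mu\mathbf 1_{A'}]$ for a random subset $A'$ of its support. Represent $f'$ in the same way by an independent random set $B'$. The rectangle $A'\times B'$ lies in $S\cap R$, so maximality gives $\nu(A'\times B')\le w$. Consequently,
$$\frac1{10}\le\Big(\frac{2\Lambda}w\Big)^2\,\mathbb E\,\nu(A'\times B')\le\frac{4\Lambda^2}w.$$
This gives $w\le40\Lambda^2=1000\,d^2\epsilon^{58}$, which contradicts (9). ∎

### D. Induction over the Network

Consider first a circuit with $s\le\epsilon^{-1/2}$ nodes $h_1,\dots,h_s$ in topological order. Each node is an input, a constant, or a monotonic real function of at most $d$ earlier nodes. Assume that the output $h_s$ takes values in $\{0,1\}$. Put
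$$\Delta_l=\{(x,y):h_l(u(x))>h_l(v(y))\}.$$

For each $l$, partition $\mathbb R$ into at most $L$ intervals. Each interval should be a single point or have probability at most $8/L$ under both $h_l(U)$ and $h_l(V)$. Such a partition is obtained by cutting at $L/4$ quantiles of the sum of the two laws and making the cut points separate intervals. For Boolean nodes, cut at $0$ and $1$.

Let $S_l$ be the staircase on which $h_l(u(x))$ lies in a higher interval than $h_l(v(y))$. Let $E_l$ be the set on which both values lie in the same non-singleton interval. Then
$$S_l\subseteq\Delta_l\subseteq S_l\cup E_l,$$
and $S_l=\Delta_l$ for Boolean nodes. By (5), every rectangle $R$ satisfies
$$\nu(E_l\cap R)\le2L(64/L^2)^{0.6}\le\eta.$$

We construct rectangles $X\times X=R_0\supseteq R_1\supseteq\dots\supseteq R_s$, each losing measure at most $\epsilon$ on each side, such that
$$\nu(S_l\cap R_l)\le\eta.\tag{10}$$
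For any later rectangle $R\subseteq R_l$, the set $R_l\setminus R$ is a disjoint union of two rectangles. Hence (10) implies $\nu(S_l\cap R)\le\eta+2L\tau\le2\eta$.

*Sources.* Take $R_l=R_{l-1}$. For a constant, $S_l$ is empty. For an input $(T,p)$, we have $x_T=p\not\sim y_T$ on $S_l$, so $\Psi$ vanishes there. For an input $(j,\alpha)$, the set $S_l\cap R_l$ is a rectangle on which $a[j]=\alpha$ and constraint $j$ is violated. It splits into at most eight $(C_j,\emptyset)$-pinned rectangles, each with $c'_\emptyset=0$. By (7), its $\nu$-measure is at most $8\tau\le\eta$.

*Other nodes.* By monotonicity, $\Delta_l\subseteq\bigcup_i\Delta_i$, where $i$ ranges over the predecessors of $l$. Hence the function
$$\sum_i(\mathbf 1_{S_i}+\mathbf 1_{E_i})-\mathbf 1_{S_l}$$
takes values in $[0,d]$. Partition $R_{l-1}$ into at most $L^{2d+2}$ rectangles according to the intervals containing the values of $h_l$ and its predecessors at $u(x)$ and $v(y)$. The function is constant on each of these rectangles, and each has $\nu$-measure at least $-\tau$. Therefore
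$$\nu(S_l\cap R_{l-1})\le3d\eta+dL^{2d+2}\tau\le4d\eta.$$
Apply Lemma C.4 to $S_l\cap R_{l-1}$ and set $R_l=R_{l-1}\cap R^*$. This gives (10).

*The output.* We have $S_s=A\times B$, where $A=\{x:h_s(u(x))=1\}$ and $B=\{y:h_s(v(y))=0\}$. By (5) and (10),
$$\mu(A)\mu(B)\le\eta+2/M+2s\epsilon\le3/M.$$
It follows that
$$\operatorname{acc}(h_s)=\frac{\mu(A)+\mu(B)}2\le\frac{1+\mu(A)\mu(B)}2\le\frac12+\frac2M.\tag{11}$$

Finally, let $h$ be a constrained network of arity at most $N^c$ with at most $2^{N^c}$ units. Replace each weighted sum, minimum and maximum by a chain of monotonic operations with at most two arguments. For every $\theta$, the function $\mathbf 1[h>\theta]$ then has a circuit with $O((2^{N^c}+N)^2)$ nodes. Since $N\le n^{O(1)}$, a small enough constant $c$ makes this number at most $\epsilon^{-1/2}$ and also gives $N^c\le d$ and $2/M\le N^{-c}$. Thus (11) applies to $\mathbf 1[h>\theta]$ for every $\theta$. Since $\bar h=\int_0^1\mathbf 1[h>\theta]\,d\theta$, integration gives $\operatorname{acc}(h)\le1/2+N^{-c}$. ∎
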